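# Undecidability of Exact Consensus for Two Belief Systems in Influence Networks of Unrestricted Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-dimensional DeGroot model, individuals discuss interdependent topics, and each relates the topics through a logic matrix. Ye, Liu, Wang, Anderson and Cao gave network-independent tests for consensus, valid when the topics earlier in the logical cascade have themselves reached a consensus. We determine how far this proviso can be removed when the set of logic matrices is given and the directed, strongly connected network, including its size, is free. Whether a topic reaches a consensus on *every* network can be decided in polynomial time. Whether it does so on *some* network is undecidable. This holds for a fixed number of topics and just two logic matrices, which are nonnegative, lower triangular and arbitrarily close to each other. The reason is a lower bound. From any Diophantine equation in $r$ unknowns we construct two such matrices that admit a consensus precisely when the equation has a solution in positive integers. The smallest network achieving it has between $h+1$ and $(r+3)(h+r+5)$ individuals, where $h$ is the least height of a solution. These results concern exact consensus from generic initial opinions. If a fixed error is tolerated, a computable number of individuals suffices.

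**Index Terms:** opinion dynamics, belief systems, influence networks, undecidability, lower bounds.

## I. Introduction

Network models of opinion dynamics seek to explain when repeated interaction leads a group to agree. In the DeGroot model [1], individuals average the opinions of their neighbours on one topic. Every strongly connected network with self-loops then produces a consensus, whatever its size and weights [2].

The extension in [3], [4] treats several topics at once. After averaging, each individual applies a *logic matrix* that records how his or her position on one topic bears on the others. Subsequent work has addressed convergence times [5], continuous-time dynamics [6] and the evolution of social power [7].

Ye, Liu, Wang, Anderson and Cao [8] asked which topics reach a consensus when the logic matrices differ between individuals. They proved that the axiomatic topics, at the top of the logical cascade, always do. For each later block of topics they gave a necessary and sufficient condition, assuming consensus on the topics that the block depends upon. The condition involves only the logic matrices and those earlier consensus values. Neither the influence weights nor the number of individuals appears in it. They also conjectured that disagreement on a topic passes to every topic that depends upon it [8, Remark 3]. For triangular logic matrices, the conjecture would yield a complete decision procedure that never inspects the network.

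This paper establishes how much of such a procedure can exist. We find that consensus on every network is characterised by a linear-algebraic test, with no hypothesis on earlier topics. In contrast, *no algorithm can recognise disagreement on every network*. This remains true for two almost identical belief systems with no negative entries and no circular reasoning. Moreover, the smallest network reaching an exact consensus can exceed any computable bound. So can the number of distinct opinions that must persist on earlier topics for that consensus to occur.

Hardness results are known for other opinion models. Consensus under arbitrary switching is decidable but NP-hard [9], and systems whose networks depend on the current opinions can simulate Turing machines [10]. Our dynamics are linear, time-invariant and always convergent, so the difficulty has a different source.

The closest result in spirit is that of Chodil and Kučera [11], who proved it undecidable whether a formula of probabilistic temporal logic holds in some finite Markov chain. Their formulas use many labels, Boolean connectives and inequalities, and they refer directly to single transitions. Here there are two labels and only equalities, and the chain must be irreducible with positive diagonal. Also, a triangular belief system senses the network only through resolvents, which mix paths of all lengths.

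Several ingredients of our proofs have precedents. Benvenuti and Farina [12] showed that a third-order system can need an arbitrarily large positive realisation, and our counting argument with two consecutive zeros adapts their idea. Obtaining integers from the points where a smooth curve meets a polygonal boundary, and then invoking Hilbert's tenth problem, is the strategy of Hatami and Norine [13]. Bell [14] encodes that problem in probabilistic automata. Embedding signed weights in stochastic matrices goes back to Turakainen [15], and our polynomial-time test uses the subspace computation familiar from Tzeng [16].

Section II gives the model and the objective. Section III states and interprets the results, Section IV works through examples, and Section V concludes. All proofs are in the Appendix.

## II. Background and Formal Problem Statement

We write $\mathbf 1$ for the all-ones vector, $e_q$ for a unit vector, and $|N|$ for the entrywise absolute value of a matrix $N$. A vector is *constant* if it is a multiple of $\mathbf 1$. All norms are infinity norms.

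### A. The Multi-Dimensional DeGroot Model

There are $m$ topics and a finite set $\mathcal T$ of *types*. Type $\tau$ has a logic matrix $C_\tau\in\mathbb R^{m\times m}$ with entries $c_{pq,\tau}$. Topic $p$ *depends upon* topic $q\ne p$ if $c_{pq,\tau}\neq0$. Individual $i\in\{1,\dots,n\}$ has type $\tau_i$ and opinion vector $x_i(t)\in[-1,1]^m$, and

$$x_i(t+1)=C_{\tau_i}\sum_{j=1}^n w_{ij}\,x_j(t).\tag{1}$$

We adopt the three assumptions of [8] throughout.

**Assumption 1.** Each $C_\tau$ has positive diagonal, and $|C_\tau|$ is row-stochastic. Its eigenvalues lie in the open unit disc, apart from a possible semi-simple eigenvalue at $1$.

**Assumption 2.** All $C_\tau$ have the same pattern of nonzero entries.

**Assumption 3.** The influence matrix $W=(w_{ij})$ is row-stochastic and irreducible, with positive diagonal.

**Definition 1 (Society).** A *society* consists of an integer $n$, an $n\times n$ matrix $W$ satisfying Assumption 3, and types $\tau_1,\dots,\tau_n$ among which every element of $\mathcal T$ occurs.

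We denote by $\pi>0$ the stationary distribution of $W$.

### B. Axiomatic Topics

A topic is *axiomatic* if it lies in a strongly connected component of the dependency graph that depends upon no topic outside itself. Listing these topics first, we write

$$C_\tau=\begin{bmatrix}A_\tau&0\\ B_\tau&N_\tau\end{bmatrix},\qquad \mathcal A=\{\alpha: A_\tau\alpha=\alpha\ \text{ for all }\tau\in\mathcal T\}.$$

**Lemma 1** ([8, Theorems 2 and 3]). *In every society and from every initial condition, the limits $x_i^*=\lim_{t\to\infty}x_i(t)$ exist, and each axiomatic topic reaches a consensus.*

### C. Objective Statement

Let $y_p\in\mathbb R^n$ collect the final opinions on topic $p$.

**Definition 2 (Agreement).** A society *agrees on topic $p$* if $y_p$ is constant for every initial condition.

The vector $y_p$ is linear in the initial condition. In a society that does not agree, the initial conditions giving a consensus therefore lie in a proper subspace. Thus Definition 2 is the same as consensus from generic initial conditions, the notion used in [8, Objective 1].

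**Objective 1.** Given rational logic matrices $\{C_\tau\}$ and a topic $p$, decide (i) whether every society agrees on $p$, and (ii) whether some society does. In the latter case, bound the size of the smallest one.

## III. Main Results

### A. Consensus in Every Society

Fix a reference type $a\in\mathcal T$. Let $\mathcal X$ be the space of vectors $\xi$ with $C_a\xi=\xi$ whose axiomatic part lies in $\mathcal A$. Let $\mathcal U$ be the smallest subspace of $\mathbb R^m$ that contains $(C_\tau-I)\mathcal X$ and is invariant under $C_\tau$, for all $\tau$.

**Theorem 1.** *Every society agrees on topic $p$ if and only if the $p$-th coordinate vanishes on $\mathcal U$. For rational logic matrices, this can be tested in polynomial time.*

This settles part (i) of Objective 1 without the hypothesis of earlier consensus made in [8, Theorems 4 and 5].

### B. Consensus in Some Society

For an integer polynomial $\Phi$ in $r$ variables, define

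$$h(\Phi)=\min\big\{\max_j h_j:\ h_1,\dots,h_r\in\mathbb Z_{>0},\ \Phi(h_1,\dots,h_r)=0\big\},$$

with $h(\Phi)=\infty$ if there is no such zero. The following is our main result.

**Theorem 2.** *Let $r,d\geq1$ be integers and let $\eta\in(0,1)$ be rational. From any integer polynomial $\Phi$ in $r$ variables of degree at most $d$, one can compute two rational $m\times m$ logic matrices $C_a,C_b$ that satisfy Assumptions 1 and 2 and have the following properties, where $h=h(\Phi)$.*

1. *Both matrices are nonnegative and lower triangular, and corresponding entries differ by at most $\eta$. Topic $m$ depends upon every other topic. The number $m$ is determined by $(r,d)$, and the first $m-1$ rows are determined by $(r,d,\eta)$.*
2. *Some society agrees on topic $m$ if and only if $h<\infty$.*
3. *If $h<\infty$, the least size $n_{\min}$ of such a society satisfies*
$$h+1\le n_{\min}\le (r+3)(h+r+5).$$
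4. *In every society that agrees on topic $m$, and for almost all initial conditions, at least $h$ of the vectors $x_i^*$ are distinct. Hence some earlier topic ends with at least $h^{1/(m-1)}$ distinct opinions.*

For fixed $r$, Statement 3) determines $n_{\min}$ up to a constant factor.

**Corollary 1.** *There is an integer $m$ such that the following holds for every rational $\eta\in(0,1)$. Consider pairs of rational, nonnegative, lower triangular $m\times m$ logic matrices that satisfy Assumptions 1 and 2 and whose corresponding entries differ by at most $\eta$.*

1. *It is undecidable whether some society agrees on topic $m$. This remains so for a suitable fixed choice of the first $m-1$ rows of both matrices.*
2. *The pairs for which no society agrees on topic $m$ are not recursively enumerable.*
3. *Among pairs that admit an agreeing society, no computable function of the pair bounds the size of the smallest one. The same holds for the least number of distinct final opinion vectors that such a society generically holds.*

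The next result shows that exactness is essential to the lower bound. Let $c$ be the smallest modulus of a nonzero entry of the logic matrices.

**Theorem 3.** *Suppose that some society agrees on topic $p$, and let $\varepsilon>0$. Then there is a society with at most*

$$|\mathcal T|\,\left\lceil \frac{4m^2}{\varepsilon c^{m}}\right\rceil^{m^2}$$

*individuals in which any two final opinions on topic $p$ differ by at most $\varepsilon$, for all initial opinions in $[-1,1]$.*

### C. Discussion and Social Interpretations

A set of belief systems divides the topics into those agreed upon in all societies, in only some, and in none. Theorem 1 identifies the first class efficiently. Corollary 1 shows that the other two cannot be separated by any algorithm. By its second statement, every effectively checkable sufficient condition for disagreement on all networks must miss some cases. The disagreement criteria of [8] can therefore be extended, but never completed.

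Very little heterogeneity is needed. With one type we have $\mathcal U=\{0\}$, and every topic reaches a consensus, so two types is the minimum possible. The two types in Theorem 2 have no competing logical interdependencies in the sense of [8], since all entries are nonnegative.

Statement 4) of Theorem 2 reverses the intuition behind the conjecture in [8]. A group may be able to agree on a conclusion *only if* its members hold a great many different positions on the premises.

The scope of the result should be kept in mind. For a given $W$, agreement is a question of linear algebra. For a given $n$, the existence of an agreeing society is decidable (Appendix G). The undecidability comes from leaving $n$ free, as the criteria of [8] do. Our matrices are specially constructed, our networks are directed, and the fixed value of $m$ is very large.

## IV. Examples

Let $C_a$ and $C_b$ be given by the upper and lower signs in

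$$\begin{bmatrix}1&0&0&0&0\\ \pm\frac12&\frac12&0&0&0\\ \mp\frac12&0&\frac12&0&0\\ \frac14&\frac18&\frac18&\frac12&0\\ 0&\frac12&0&0&\frac12\end{bmatrix}.$$

Here $\mathcal X$ is spanned by $(1,1,-1,\frac12,1)^\top$, and $\mathcal U=\operatorname{span}\{e_2-e_3,e_5\}$. By Theorem 1, Topics 1 and 4 are exactly those on which every society agrees.

Let $\alpha$ be the consensus value of Topic 1. Put $G=(2I-W)^{-1}$, and let $Z$ be diagonal with entry $1$ for type $a$ and $-1$ for type $b$. Solving the equilibrium equations gives

$$y_2=-y_3=\alpha GZ\mathbf 1,\qquad y_4=\tfrac{\alpha}{2}\mathbf 1,\qquad y_5=\alpha G^2WZ\mathbf 1.$$

Since $G$ is invertible and fixes $\mathbf 1$, no society agrees on Topic 2 or Topic 3. Topic 4 depends upon both, so the conjecture of [8] fails as stated. A society agrees on Topic 5 precisely when all individuals accord the same total weight to type $a$. All three classes of topics thus occur.

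To illustrate Theorem 2, take $\Phi=h_1^2-61h_2^2-1$. The least positive solution of this Pell equation is $(1766319049,\,226153980)$. The corresponding two belief systems can be brought to agree on their last topic, but only in a society of more than $1.7\times10^9$ individuals.

## V. Conclusion

We have determined what the set of logic matrices reveals about exact consensus when the network is unknown. Consensus on all networks has a polynomial-time test. Consensus on some network is undecidable, already for two nearby triangular belief systems, and can require uncomputably many individuals. It remains open whether the same holds for symmetric influence matrices, and how few topics suffice.

## Appendix

By linearity, we may allow arbitrary real initial conditions in Definition 2. We begin with a bound that does not require Assumption 3.

**Lemma 2.** *Let $W$ be any row-stochastic matrix, with any assignment of types. Define $(\mathcal Nz)_i=N_{\tau_i}\sum_jw_{ij}z_j$. Then $\sum_{k\ge0}\mathcal N^k$ converges, and $\|(I-\mathcal N)^{-1}\|\le mc^{-m}$.*

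*Proof.* Each topic is joined to an axiomatic topic by a chain of dependencies. Self-loops extend the chain to length exactly $m$. By Assumption 2, every row of a product of $m$ matrices $|C_\tau|$ therefore has an entry of at least $c^m$ in an axiomatic column. The product is row-stochastic, so any product of $m$ matrices $N_\tau$ has norm at most $1-c^m$.

Now $(\mathcal N^mz)_i$ is a convex combination of such products applied to vectors $z_j$. Hence $\|\mathcal N^m\|\le1-c^m$. Since also $\|\mathcal N\|\le1$, summing the series gives the bound. ∎

For each $\alpha\in\mathcal A$, system (1) thus has exactly one equilibrium of the form

$$x_i=(\alpha,z_i),\qquad z=(I-\mathcal N)^{-1}(B_{\tau_i}\alpha)_{i},\tag{2}$$

and it depends continuously on $W$. By Lemma 1, the final opinions of a society are exactly the equilibria (2) with $\alpha\in\mathcal A$.

### A. Proof of Theorem 1

*Sufficiency.* Consider a final state with axiomatic part $\alpha$. Applying (2) to a single individual of type $a$ gives $\xi\in\mathcal X$ with the same axiomatic part. By uniqueness in (2), the trajectory with $x_i(0)=\xi$ for all $i$ has the given final state. The affine space $\xi+\mathcal U$ is preserved by averaging and by each $C_\tau$. Hence $x_i^*\in\xi+\mathcal U$, and $y_p=\xi_p\mathbf 1$.

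*Necessity.* Every row-stochastic matrix is a limit of positive ones. By continuity, the equilibria (2) are constant on topic $p$ for every row-stochastic $W$, provided that all types occur.

Let individual $0$ have type $a$ and listen only to itself. For $1\le l\le k$, let individual $l$ have an arbitrary type $\tau_l$ and listen only to individual $l-1$. Add one isolated individual of each type. For any $\xi\in\mathcal X$, the corresponding equilibrium has $x_0=\xi$ and $x_k=C_{\tau_k}\cdots C_{\tau_1}\xi$.

So the $p$-th coordinate vanishes on all vectors $H\xi-\xi$, where $H$ is a product of logic matrices. Their span contains $(C_\tau-I)\mathcal X$. It is invariant because

$$C_\tau(H\xi-\xi)=(C_\tau H\xi-\xi)-(C_\tau\xi-\xi).$$

It therefore contains $\mathcal U$.

*Complexity.* Start from the vectors $(C_\tau-I)\xi$, with $\xi$ in a basis of $\mathcal X$. Repeatedly multiply by each $C_\tau$, keeping only vectors that enlarge the span. At most $m$ vectors are kept. Each results from at most $m$ multiplications, so its bit length is polynomial. ∎

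### B. Expressing Equations by Logic Matrices

From here until Appendix G, $\mathcal T=\{a,b\}$. Let $E_a,E_b$ be the diagonal indicator matrices of the two types, and put

$$Z=E_a-E_b,\qquad G=(2I-W)^{-1},\qquad R=WG.$$

Then

$$G\mathbf 1=R\mathbf 1=\mathbf 1,\qquad I+R=2G,\qquad W=2R(I+R)^{-1}.\tag{3}$$

A *$W$-word* is a formal product, possibly empty, of the symbols $W,E_a,E_b$. Its length is the number of factors. A *$W$-expression* of length at most $\ell$ is a rational linear combination of words of length at most $\ell$. In each society it evaluates to a matrix. We define *$R$-expressions* in the same way, with $R$ in place of $W$.

**Lemma 3.** *Let $P_1,\dots,P_K$ be $R$-expressions of length at most $\ell$, and let $\eta\in(0,1)$ be rational. One can compute rational, nonnegative, lower triangular logic matrices $C_a,C_b$ satisfying Assumptions 1 and 2, with positive last rows and with entries differing by at most $\eta$, such that:*

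1. *$m$ is determined by $(K,\ell)$, and the first $m-1$ rows by $(K,\ell,\eta)$.*
2. *A society agrees on topic $m$ if and only if every $P_k\mathbf 1$ is constant.*
3. *In any society, for almost all initial conditions, two individuals with the same type and final opinion vector have equal entries in $P\mathbf 1$, for every $R$-expression $P$ of length at most $\ell$.*

*Proof.* For strings $\sigma$ over $\{a,b\}$, define $F_\emptyset=\mathbf 1$ and $F_{\tau\sigma}=E_\tau RF_\sigma$.

An $R$-word of length at most $\ell$, applied to $\mathbf 1$, is a sum of vectors $F_\sigma$ with $|\sigma|\le\ell$. To see this, merge adjacent indicators, append $R$ if the word ends in an indicator, and insert $I=E_a+E_b$ before each $R$ that has no indicator before it. Since also $F_\emptyset=RF_\emptyset$, we can compute rationals $d^\tau_{k\sigma}$ such that, in every society,

$$P_k\mathbf 1=\sum_{|\sigma|\le\ell}\big(d^a_{k\sigma}E_a+d^b_{k\sigma}E_b\big)RF_\sigma.\tag{4}$$

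Choose a rational $\kappa>0$ with $\kappa\eta^{-|\sigma|}|d^\tau_{k\sigma}|\le\eta$ for all indices.

Introduce topics $(k,\sigma,\pm)$ for $1\le k\le K$ and $|\sigma|\le\ell$, ordered by increasing $|\sigma|$, followed by one last topic $m$. The topics $(k,\emptyset,\pm)$ have diagonal entry $1$. All others have diagonal entry $\frac12$. The nonzero off-diagonal entries of $C_\tau$ are as follows.

- Row $(k,\tau'\sigma,\pm)$ has $\frac14(1\pm\eta\delta_{\tau\tau'})$ in column $(k,\sigma,+)$ and $\frac14(1\mp\eta\delta_{\tau\tau'})$ in column $(k,\sigma,-)$. Here $\delta_{\tau\tau'}$ is the Kronecker delta.
- Row $m$ has $\big(1\pm\kappa\eta^{-|\sigma|}d^\tau_{k\sigma}\big)/\big(2(m-1)\big)$ in column $(k,\sigma,\pm)$.

These entries are positive, and each row sums to $1$. The eigenvalues are $1$ and $\frac12$, and the eigenvalue $1$ of a row-stochastic matrix is semi-simple. This gives the structural claims and Statement 1).

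Put $v_q=(2I-W)y_q$, so that $y_q=Gv_q$ and $Wy_q=Rv_q$. For a non-axiomatic topic, the equilibrium equation becomes

$$v_q=2\sum_{q'<q}\operatorname{diag}(c_{qq',\tau_1},\dots,c_{qq',\tau_n})\,Rv_{q'}.\tag{5}$$

Write the consensus values of the topics $(k,\emptyset,\pm)$ as $\alpha_k\pm\beta_k$. They are the $\pi$-averages of the initial opinions on these topics, so they can be chosen independently. Induction on $|\sigma|$ in (5) gives

$$v_{(k,\sigma,\pm)}=\alpha_k\mathbf 1\pm\beta_k\eta^{|\sigma|}F_\sigma.\tag{6}$$

Using (4) and (6) in the last row yields

$$v_m=\frac1K\sum_k\alpha_k\mathbf 1+\frac{2\kappa}{m-1}\sum_k\beta_kP_k\mathbf 1.$$

Since $G$ is invertible and fixes $\mathbf 1$, the vector $y_m$ is constant exactly when $v_m$ is. This proves Statement 2).

Finally, $C_{\tau_i}$ is invertible, so $\tau_i$ and $x_i^*$ determine $\sum_jw_{ij}x_j^*$. They therefore determine the $i$-th entry of each $v_q=2y_q-Wy_q$. If $\beta_1\neq0$, then by (6) they determine the $i$-th entry of each $F_\sigma$ with $|\sigma|\le\ell$. This proves Statement 3). ∎

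### C. Recovering the Influence Matrix

The matrix $R$ is positive in every society, whereas our argument will rely on zero entries of $W$. The next lemma gains access to $W$ by adding equations under which $W$ acts as a fixed polynomial in $R$, whatever the value of $n$.

**Lemma 4.** *Let $f\in\mathbb Q[z]$ have degree $\nu\geq1$, and let $Q_1,\dots,Q_J$ be $W$-expressions of length at most $\ell$. One can compute $R$-expressions $P_1,\dots,P_K$ of length at most $\nu(\ell+1)+1$, with $K$ determined by $(J,\ell)$, such that in any society all $P_k\mathbf 1$ are constant if and only if*

$$f(W)\,\omega\mathbf 1=0\quad\text{for every }W\text{-word }\omega\text{ of length at most }\ell,\tag{7}$$

*and $Q_j\mathbf 1=0$ for all $j$. Under (7), each such $\omega\mathbf 1$ equals $\hat\omega\mathbf 1$ for an $R$-expression $\hat\omega$ of length at most $\nu\ell$.*

*Proof.* Define the polynomial $\tilde f(z)=(1+z)^\nu f\big(2z/(1+z)\big)$. Its value at $-1$ is $(-2)^\nu$ times the leading coefficient of $f$, and so is nonzero. Hence

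$$\phi(z)=\frac{2z}{1+z}\left(1-\frac{\tilde f(z)}{\tilde f(-1)}\right)$$

is a polynomial of degree at most $\nu$. By (3), $\tilde f(R)=(2G)^\nu f(W)$. For any vector $F$ we obtain

$$f(W)F=0\iff\tilde f(R)F=0\ \Longrightarrow\ \phi(R)F=WF.\tag{8}$$

Let a hat denote the substitution of $\phi(R)$ for $W$. Take as the $P_k$ the expressions $\tilde f(R)\hat\omega$ for $|\omega|\le\ell$, the expressions $\hat Q_j$, and the left multiples of all of these by $Z$.

Since both types occur, $F$ and $ZF$ are both constant if and only if $F=0$. So all $P_k\mathbf 1$ are constant exactly when

$$\tilde f(R)\hat\omega\mathbf 1=0\quad\text{for all }|\omega|\le\ell,\tag{9}$$

and $\hat Q_j\mathbf 1=0$ for all $j$.

Under either (7) or (9), we have $\hat\omega\mathbf 1=\omega\mathbf 1$ for all $|\omega|\le\ell$, by induction on the length. Prefixing an indicator preserves this equality trivially, and prefixing $W$ preserves it by (8). It follows from (8) that (7) and (9) are equivalent. When they hold, $\hat Q_j\mathbf 1=Q_j\mathbf 1$. ∎

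### D. Proof of Theorem 2: Construction of the Logic Matrices

Put $L=r+3$ and

$$\psi(z)=z(z-1)(2z-1)(8z-1)^3,\qquad f(z)=\psi\big((2z-1)^L\big).$$

Define the $W$-expressions

$$T_s=E_b(WE_a)^s(WE_b)^{L-s}\quad(2\le s\le L-1),\qquad\Gamma=E_bWE_aWE_b,$$

and let $T=2^{L+3}T_2$ and $\Delta=T-I$. In any society, set

$$\gamma=\Gamma\mathbf 1,\qquad\theta=\pi^\top E_bWE_a\mathbf 1,\qquad u_{jl}=\pi^\top T_{j+2}\Delta^l\gamma,$$

for $1\le j\le r$ and $l=0,1,2$. We shall impose the following equations, the middle two for every $j$:

$$\Delta^3\gamma=0,\tag{10}$$

$$u_{j2}-u_{j1}=\theta^2,\tag{11}$$

$$2u_{j0}u_{j2}=u_{j1}(u_{j1}-u_{j2}),\tag{12}$$

$$\Big(\prod_{j}u_{j2}^{\,d}\Big)\,\Phi\big(\theta^2/u_{12},\dots,\theta^2/u_{r2}\big)=0.\tag{13}$$

The left side of (13) is read as a polynomial in $\theta$ and the $u_{j2}$, of degree at most $(r+1)d$.

Equation (10) already has the form $Q\mathbf 1=0$. To put the others in this form, note that $1$ is a simple root of $f$. Write $f(z)=(z-1)f_1(z)$ and $\Pi=f_1(W)/f_1(1)$. If $f(W)F=0$, then $\Pi F$ is fixed by $W$ and hence constant. As $\pi^\top\Pi=\pi^\top$, it follows that

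$$\Pi F=(\pi^\top F)\mathbf 1.\tag{14}$$

In (11)–(13), move all terms to the left. Replace $\theta$ by $\Pi E_bWE_a$ and $u_{jl}$ by $\Pi T_{j+2}\Delta^l\Gamma$, ordering the factors of each monomial arbitrarily. Together with $\Delta^3\Gamma$, this gives $2r+2$ expressions $Q_j$. Choose $\ell$, depending only on $(r,d)$, that bounds their lengths and the lengths of the substituted expressions.

Under (7), equation (14) shows that the substituted expressions map $\mathbf 1$ to $\theta\mathbf 1$ and $u_{jl}\mathbf 1$, respectively. The conditions $Q_j\mathbf 1=0$ are then exactly (10)–(13).

Apply Lemma 4, and then Lemma 3 with length bound $\nu(\ell+1)+1$, where $\nu=\deg f$. The resulting matrices satisfy Statement 1) of Theorem 2, and

> a society agrees on topic $m$ if and only if it satisfies (7) and (10)–(13).

### E. Proof of Theorem 2: The Lower Bound

Consider a society that agrees on topic $m$. By irreducibility, some individual of type $b$ accords positive weight to one of type $a$. Hence $\theta>0$.

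The matrices $T_s$ and the vector $\gamma$ are nonnegative. By (10), for all integers $k\geq0$,

$$T^k\gamma=\gamma+k\Delta\gamma+\tbinom k2\Delta^2\gamma\ \geq0.\tag{15}$$

Consequently

$$\rho_j(k):=\pi^\top T_{j+2}T^k\gamma=u_{j0}+ku_{j1}+\tbinom k2u_{j2}\ \geq0.$$

Letting $k\to\infty$ shows that $u_{j2}\geq0$. If $u_{j2}=0$, then (11) gives $u_{j1}<0$, and $\rho_j$ is eventually negative. So $u_{j2}>0$.

Put $h_j=\theta^2/u_{j2}>0$. Equations (11) and (12) give $u_{j1}=(1-h_j)u_{j2}$ and $u_{j0}=\frac12h_j(h_j-1)u_{j2}$. Thus

$$\rho_j(k)=\tfrac12u_{j2}\,(k-h_j)(k-h_j+1).\tag{16}$$

If $h_j$ were not an integer, (16) would be negative at $k=\lfloor h_j\rfloor$. So every $h_j$ is a positive integer, and (13) gives $\Phi(h_1,\dots,h_r)=0$. In particular, $h<\infty$.

Now fix $j$ with $h_j\geq h$, and let $1\le e\le h_j$. Consider the nonnegative row vector $\pi^\top T_{j+2}T^{h_j-e}$. By (16), its product with $T^k\gamma$ is zero for $k=e-1$ and $k=e$, and positive for $k=e+1$. Hence some individual $i_e$ in its support satisfies

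$$(T^{e-1}\gamma)_{i_e}=(T^{e}\gamma)_{i_e}=0<(T^{e+1}\gamma)_{i_e}.$$

This individual has type $b$, because the leftmost factor of $T$ is $E_b$.

By (15), the map $k\mapsto(T^k\gamma)_{i_e}$ is a nonzero polynomial of degree at most two. Its roots are therefore exactly $e-1$ and $e$. It follows that the triples

$$\big(\gamma_{i_e},(\Delta\gamma)_{i_e},(\Delta^2\gamma)_{i_e}\big),\qquad e=1,\dots,h_j,$$

are distinct. There are thus at least $h$ individuals of type $b$, and $n\geq h+1$.

By the last claim of Lemma 4, Statement 3) of Lemma 3 applies to $\gamma$, $\Delta\gamma$ and $\Delta^2\gamma$. So the vectors $x^*_{i_e}$ are distinct for almost all initial conditions. They coincide on topic $m$, so one of the other $m-1$ coordinates takes at least $h^{1/(m-1)}$ values. This proves Statement 4), the lower bound in Statement 3), and necessity in Statement 2).

### F. Proof of Theorem 2: An Agreeing Society

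Let $(h_1,\dots,h_r)$ be a zero of $\Phi$ in positive integers with maximum $h$. We first build a Markov chain with labelled transitions, and then turn it into a society.

*Step 1: a counter.* Let $\mathcal Q=\{o,\dagger\}\cup\{-1,0,1,\dots,h\}$. Define vectors $g_0,g_1,g_2\in\mathbb R^{\mathcal Q}$ by the following table.

| state $q$ | $g_0$ | $g_1$ | $g_2$ |
|---|---|---|---|
| $1\le q\le h$ | $q(q-1)/2$ | $1-q$ | $1$ |
| $0$ | $0$ | $1$ | $0$ |
| $-1$ | $1$ | $0$ | $0$ |
| $o,\ \dagger$ | $0$ | $0$ | $0$ |

Put $g_3=0$ and $\chi=\mathbf 1-e_o$. Let $U$ be the $0$–$1$ matrix whose nonzero entries are $U(q,q-1)$ for $0\le q\le h$, and $U(q,q)$ for $q\in\{-1,0,1\}$. Checking the cases $q\geq2$ and $q=1,0,-1$ gives

$$Ug_l=g_l+g_{l+1}\quad(l=0,1,2),\qquad U\mathbf 1\le2\chi.$$

For $\epsilon>0$, put

$$\lambda=\epsilon\sum_j\frac1{h_j},\qquad\zeta=\frac{2^{L+2}\lambda^2}{L\epsilon}.$$

Both are proportional to $\epsilon$. Choose $\epsilon$ so that $\lambda<\frac12$ and $\zeta\max_q g_0(q)<\frac14$. Define nonnegative matrices $M_0,\dots,M_{L-1}$ by

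$$M_0=\big((1-\lambda)\mathbf 1-\tfrac12\chi\big)e_o^\top,\qquad M_1=\zeta g_0e_\dagger^\top,$$

$$M_2=\tfrac18U+\big(\tfrac12\chi-\tfrac18U\mathbf 1-\zeta g_0\big)e_\dagger^\top,\qquad M_{j+2}=\frac{\epsilon}{h_j}\mathbf 1e_{h_j}^\top.$$

Their sum $M$ is row-stochastic. It is irreducible, since every state leads to $o$ and to $h$, and $h$ leads to $\dagger$ and, step by step, to every smaller integer state. Let $\mu$ be its stationary distribution.

The space $V=\operatorname{span}\{\mathbf 1,\chi,g_0,g_1,g_2\}$ is invariant under every $M_s$. For $s\neq2$, the range of $M_s$ lies in $V$. For $s=2$,

$$M_2\mathbf 1=M_2\chi=\tfrac12\chi-\zeta g_0,\qquad M_2g_l=\tfrac18(g_l+g_{l+1}).\tag{17}$$

Further, $M\chi=\lambda\mathbf 1+\frac12\chi$, and $Mg_l-\frac18(g_l+g_{l+1})$ is constant. Therefore

$$\mu^\top\chi=2\lambda,\qquad(M-I)(2M-I)(8M-I)^3V=\{0\}.\tag{18}$$

*Step 2: the society.* The individuals are the triples $(s,q,k)$, where column $q$ of $M_s$ is nonzero and $1\le k\le L$. We call $s$ the label and $k$ the position. The matrix $M_2$ has at most $h+3$ nonzero columns, and each of the other $r+2$ matrices has one. Hence

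$$n\le(r+3)(h+r+5).$$

Individual $(s,q,k)$ has type $a$ if $k\le s$, and type $b$ otherwise. Both types occur, and position $L$ always has type $b$.

Define a row-stochastic matrix $S$ as follows. For $k<L$, row $(s,q,k)$ has entry $1$ in column $(s,q,k+1)$. Row $(s,q,L)$ has entry $M_{s'}(q,q')$ in column $(s',q',1)$. Since $M$ is irreducible, so is $S$. Thus

$$W=\tfrac12(I+S)$$

satisfies Assumption 3. Direct substitution shows that $\pi(s,q,k)=(\mu^\top M_s)_q/L$.

*Step 3: verification of (7).* Let $\mathcal V$ consist of all vectors of the form $F(s,q,k)=v_{sk}(q)$ with every $v_{sk}\in V$. It contains $\mathbf 1$ and is invariant under $E_a$ and $E_b$. It is also invariant under $S$, because $V$ is invariant under each $M_s$. So $\mathcal V$ contains $\omega\mathbf 1$ for every $W$-word $\omega$.

For $F\in\mathcal V$, put $v_k=\sum_{s}M_{s}v_{sk}\in V$. In $L$ steps, $S$ passes from position $L$ to position $1$ exactly once and returns to the starting position. Hence

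$$(S^{eL}F)(s,q,k)=(M^{e-1}v_k)(q)\qquad(e\geq1).$$

By (18), $f(W)F=\psi(S^L)F=0$.

*Step 4: verification of (10)–(13).* For $v\in\mathbb R^{\mathcal Q}$, let $[v]$ have entry $v(q)$ at each $(s,q,L)$, and zero at all other positions. Then $\pi^\top[v]=\mu^\top v/L$.

We expand products of matrices as sums over walks, a step from $i$ to $j$ having weight $w_{ij}$. The only steps from type $b$ to type $a$ go from some $(s,q,L)$ to some $(s',q',1)$ with $s'\geq1$. They have weight $\frac12M_{s'}(q,q')$. Thus $E_bWE_a\mathbf 1=\frac12[\lambda\mathbf 1+\frac12\chi]$, and (18) gives

$$\theta=\lambda/L.$$

After such a step, the walk can return to type $b$ immediately only if $s'=1$. Hence

$$\gamma=\tfrac14[M_1\mathbf 1]=\tfrac\zeta4[g_0].$$

A walk contributing to $T_s[v]$ first steps from position $L$ to position $1$. It must then reach position $L$ in $L-1$ further steps, so it uses no self-loop. Its sequence of types forces the label to be $s$. Therefore

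$$T_s[v]=2^{-L}[M_sv].$$

By (17), $\Delta[g_l]=[g_{l+1}]$. So $\Delta^l\gamma=\frac\zeta4[g_l]$ for $l\le3$, which proves (10). Moreover,

$$u_{jl}=\frac{\zeta\epsilon}{2^{L+2}L}\cdot\frac{g_l(h_j)}{h_j}=\theta^2\,\frac{g_l(h_j)}{h_j}.$$

The first row of the table now gives (11) and (12). Since $\theta^2/u_{j2}=h_j$, equation (13) holds as well. The society agrees on topic $m$, which completes Statements 2) and 3). ∎

### G. Proof of Corollary 1

By the Davis–Putnam–Robinson–Matiyasevich theorem [17], there is an integer polynomial $\Phi(N,h_1,\dots,h_r)$ for which it is undecidable, given a positive integer $N$, whether $\Phi_N=\Phi(N,\cdot)$ has a zero in positive integers. Apply Theorem 2 to the polynomials $\Phi_N$, with common $r$, $d$ and $\eta$.

*Statement 1)* follows from the first two statements of that theorem.

*Statement 2).* Fix $n$ and the types. A society agrees on topic $m$ exactly when every equilibrium of (1) is constant on that topic. The existence of such a $W$ is a first-order sentence over the real field, and all such sentences are decidable [18]. Running through all $n$ and all assignments of types enumerates the pairs that admit an agreeing society. If the remaining pairs could also be enumerated, the problem would be decidable.

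*Statement 3).* By Statements 3) and 4) of Theorem 2, either bound would give a computable bound on $h(\Phi_N)$ whenever it is finite. A finite search would then decide whether $\Phi_N$ has a zero. ∎

### H. Proof of Theorem 3

If $p$ is axiomatic, any society with one individual of each type suffices. Otherwise, take an agreeing society and write (2) as $z_i=X_i\alpha$, using the same formula for vectors $\alpha$ outside $\mathcal A$. If $\|\alpha\|\le1$, the iteration $z\mapsto\mathcal Nz+(B_{\tau_i}\alpha)_i$ preserves the unit cube. So all entries of $X_i$ lie in $[-1,1]$.

Put $\delta=\varepsilon c^m/(2m^2)$, and divide $[-1,1]$ into $\lceil2/\delta\rceil$ intervals of length at most $\delta$. Place two individuals in the same class if they have the same type and corresponding entries of their matrices $X_i$ lie in the same intervals. The number of classes is at most the stated bound.

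Regard the classes as individuals, with weights

$$\bar w_{YY'}=\frac1{|Y|}\sum_{i\in Y}\sum_{j\in Y'}w_{ij}.$$

This is again a society. Initial opinions in $[-1,1]$ lead it to an equilibrium (2) with some $\alpha\in\mathcal A$ satisfying $\|\alpha\|\le1$.

For this $\alpha$, let $\bar z_Y$ be the mean of $z_i=X_i\alpha$ over $i\in Y$. The vectors $\bar z_Y$ all coincide on topic $p$, and $\|z_i-\bar z_Y\|\le m\delta$ for $i\in Y$. Averaging the original equilibrium equations over $Y$ shows that $\bar z$ satisfies the new ones with error at most $m\delta$. By Lemma 2, the new equilibrium is within $m^2c^{-m}\delta=\varepsilon/2$ of $\bar z$. ∎

## References

[1] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, pp. 118–121, 1974.

[2] A. V. Proskurnikov and R. Tempo, "A tutorial on modeling and analysis of dynamic social networks. Part I," *Annu. Rev. Control*, vol. 43, pp. 65–79, 2017.

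[3] S. E. Parsegov, A. V. Proskurnikov, R. Tempo, and N. E. Friedkin, "Novel multidimensional models of opinion dynamics in social networks," *IEEE Trans. Autom. Control*, vol. 62, pp. 2270–2285, 2017.

[4] N. E. Friedkin, A. V. Proskurnikov, R. Tempo, and S. E. Parsegov, "Network science on belief system dynamics under logic constraints," *Science*, vol. 354, pp. 321–326, 2016.

[5] A. Nedić, A. Olshevsky, and C. A. Uribe, "Graph-theoretic analysis of belief system dynamics under logic constraints," arXiv:1810.02456.

[6] M. Ye, M. H. Trinh, Y.-H. Lim, B. D. O. Anderson, and H.-S. Ahn, "Continuous-time opinion dynamics on multiple interdependent topics," arXiv:1805.02836.

[7] Y. Luan, M. A. Razaq, X. Wu, and C. Altafini, "Signed DeGroot–Friedkin dynamics with interdependent topics," arXiv:2604.12685.

[8] M. Ye, J. Liu, L. Wang, B. D. O. Anderson, and M. Cao, "Consensus and disagreement of heterogeneous belief systems in influence networks," *IEEE Trans. Autom. Control*, 2020. Numbering follows arXiv:1812.05138.

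[9] V. Blondel and A. Olshevsky, "How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard," arXiv:1202.3167.

[10] B. Chazelle, "The dynamics of influence systems," arXiv:1204.3946.

[11] M. Chodil and A. Kučera, "The general and finite satisfiability problems for PCTL are undecidable," arXiv:2404.10648.

[12] L. Benvenuti and L. Farina, "An example of how positivity may force realizations of 'large' dimension," *Syst. Control Lett.*, vol. 36, pp. 261–266, 1999.

[13] H. Hatami and S. Norine, "Undecidability of linear inequalities in graph homomorphism densities," *J. Amer. Math. Soc.*, vol. 24, pp. 547–565, 2011.

[14] P. C. Bell, "Polynomially ambiguous probabilistic automata on restricted languages," arXiv:1902.09407.

[15] P. Turakainen, "Generalized automata and stochastic languages," *Proc. Amer. Math. Soc.*, vol. 21, pp. 303–309, 1969.

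[16] W.-G. Tzeng, "A polynomial-time algorithm for the equivalence of probabilistic automata," *SIAM J. Comput.*, vol. 21, pp. 216–227, 1992.

[17] Y. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[18] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
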